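# Streaming PCA for Stationary Time Series via One Block Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, Wang and Zhao (2018) gave an asymptotic sample complexity for the downsampled Oja's algorithm on geometrically ergodic time series, allowing any target rank and a start at a saddle point. Their argument follows the iterates through three stages, each with its own differential equation. We give a short proof that does not follow the iterates. The whole run is one random matrix, and a block elimination of this matrix expresses the output through ratios of its minors. One linear second moment recursion controls all of these minors. Escape from a saddle point follows by transposition, which only reverses the order of the samples. We recover the original step size, running time and sample complexity under a fourth moment condition. We also obtain the limit law of the error and cover saddle points of every index.

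## 1 Introduction

Streaming principal component analysis (PCA) is a basic nonconvex stochastic optimization problem. We observe a Markov chain $z_1,z_2,\dots$ in $\mathbb R^m$ whose stationary law $\pi$ has mean zero and covariance $\Sigma$. For $1\le r<m$, we wish to solve
$$\max_{U\in\mathbb R^{m\times r}}\ \operatorname{Trace}(U^\top\Sigma U)\qquad\text{subject to }U^\top U=I_r .$$
Chen et al. (2018) run the algorithm of Oja (1982) with a constant step size $\eta$ on every $h$-th sample, where $h$ is of order $\log(1/\eta)$. Their main result is the corollary that closes their Section 4.2. Let $\Delta$ be the eigengap and $G_m$ the noise parameter recalled in Section 4. For small $\epsilon$, the choices
$$\eta\asymp\frac{\Delta\epsilon}{5rG_m},\qquad T\asymp\frac1\Delta\log\frac{rG_m}{\epsilon\Delta}$$
give squared subspace error at most $\epsilon$ after $T/\eta$ iterations, with probability at least $3/4$, even from a saddle point. We prove this as Corollary 4.7.

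Apart from the dependence of the data, a proof faces two obstacles.

- For $r>1$, the error obeys a nonlinear matrix recursion. It must be controlled for a time of order $\log(1/\eta)$, whereas diffusion limits describe only bounded time intervals.
- At a saddle point, the tangent of the angle to the optimum is infinite. The noise has to create the overlap that a random initialization would otherwise provide.

One identity, (3.2) below, removes both. It gives the output from an arbitrary start in terms of two runs started *at the optimum*, one reading the samples forward and one reading them backward. The forward run is the final error. The backward run is the push away from the saddle point. The two have the same law, so a single central limit theorem describes both. The proof needs no stopping times, truncation, matrix concentration inequalities or differential equations.

Several earlier works are close to ours. Jain et al. (2016) viewed a run with $r=1$ as one step of the power method and bounded moments of the matrix product. Lunde, Sarkar and Ward (2021) expanded that product to first order and obtained a Gaussian limit. Kumar and Sarkar (2023) treated $r=1$ for reversible Markov chains without downsampling.

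For general $r$ and independent data, Allen-Zhu and Li (2017), Huang, Niles-Weed and Ward (2021), Liang (2021) and Xu and Li (2026) control the nonlinear tangent recursion along the trajectory. Xu and Li obtain the Gaussian limit of our Theorem 4.6 for independent sub-Gaussian data and a uniformly random start. They remark that a rigorous expansion of the unnormalized product appears difficult when $r>1$.

The closest method, and the simplest one we know for general $r$, is that of Pham, Rinaldo and Sarkar (2026). They observe that the $r$-th exterior power turns the algorithm into a rank one iteration. We use their observation, at orders $r-1$, $r$ and $r+1$. Their convergence theorem needs an anti-concentration analysis of the random start in the exterior space, and it loses a factor $r^{1+o(1)}$. Identity (3.2) avoids both. These works give finite sample or dimension dependent bounds, which we do not attempt, but their guarantees assume a random or warm start.

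Our other tools are classical: comparison of a mixing sequence with an independent one (Berbee, 1979; Yu, 1994), transposition of random matrix products (Bougerol and Lacroix, 1985), and rank augmentation by rank one matrices (see Lovász, 1989). Our contribution is their combination through (3.2).

**Notations:** We work in an eigenbasis of $\Sigma$, so $\Sigma=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, with basis vectors $e_i$. We write $z^i$ for the coordinates of $z$, and split $z=(x,y)\in\mathbb R^r\times\mathbb R^{m-r}$. Entries of $(m-r)\times r$ matrices are indexed by $(i,j)$ with $j\le r<i$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Limits are taken as $\eta\to0$ with the chain fixed. The symbol $\Rightarrow$ denotes convergence in law, $O_P$ denotes boundedness in probability, and $a\sim b$ means $a/b\to1$. A limit statement involving an inverse includes the claim that the inverse exists with probability tending to one.

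## 2 Dependence Control by Downsampling

Let $p^h$ be the $h$-step transition kernel and $d_{\rm TV}$ the total variation distance.

**Definition 2.1 (Geometric Ergodicity).** The chain is geometrically ergodic if, for some $\rho\in(0,1)$ and some finite function $C$,
$$d_{\rm TV}(p^h(z,\cdot),\pi)\le C(z)\rho^h\qquad\text{for all }z\text{ and }h .$$

If $C$ is constant, or just $\pi$-integrable, then
$$\beta(h):=\int d_{\rm TV}(p^h(z,\cdot),\pi)\,\pi(dz)=O(\rho^h).\tag{2.1}$$
In general, a geometrically ergodic chain satisfies (2.1) for some $\rho<1$ (Nummelin and Tuominen, 1982; Bradley, 2005, Theorem 3.7), as Chen et al. also recall. We fix such a $\rho$ and set $\kappa_\rho=2/\log(1/\rho)$.

**Lemma 2.2.** *Let $h\ge\kappa_\rho\log(1/\eta)$ and $n\eta^2\to0$. For any initial law of the chain,*
$$d_{\rm TV}\big(\operatorname{Law}(z_h,z_{2h},\dots,z_{nh}),\ \pi^{\otimes n}\big)\to0 .$$

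Appendix A contains the proof. By this lemma, the probability of any event concerning the run changes by $o(1)$ when the retained samples are replaced by independent draws from $\pi$.

## 3 Downsampled Oja's Algorithm as One Matrix

> **Algorithm 1** (Chen et al., 2018). Start from $U_0\in\mathbb R^{m\times r}$ with orthonormal columns. For $s=1,\dots,n$, set
> $$X_s=z_{sh}z_{sh}^\top,\qquad U_s=\Pi_{\rm Orth}(U_{s-1}+\eta X_sU_{s-1}).$$
> Return $U_n$.

Here $\Pi_{\rm Orth}$ returns any orthonormal basis of the column span. The elapsed time is $T=n\eta$.

For an $m\times r$ matrix $U=\binom PQ$ with invertible top block $P$, define the *tangent* $\tau(U)=QP^{-1}$. It depends only on the span of $U$. For orthonormal $U$, the error is $\mathcal E(U)=\|Q\|_{\rm F}^2$. This is the quantity $\|\cos\Theta(\overline E_r,\overline U)\|_{\rm F}^2$ of Chen et al. Since $Q=\tau P$ and $PP^\top=(I+\tau^\top\tau)^{-1}$,
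$$\frac{\|\tau(U)\|_{\rm F}^2}{1+\|\tau(U)\|^2}\le\mathcal E(U)\le\|\tau(U)\|_{\rm F}^2 .\tag{3.1}$$

Orthonormalization preserves spans, so $U_s$ has the same span as $B_sU_0$, where $B_s=(I+\eta X_s)\cdots(I+\eta X_1)$. Write
$$B_n=\begin{pmatrix}A&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad A\in\mathbb R^{r\times r}.$$
When $A$ is invertible, block elimination produces the three matrices
$$W=B_{21}A^{-1},\qquad V^\top=A^{-1}B_{12},\qquad S=B_{22}-B_{21}A^{-1}B_{12}.$$
From now on let $U_0=\binom PQ$. The top block of $B_nU_0$ is $A(P+V^\top Q)$, and its bottom block is $WA(P+V^\top Q)+SQ$. Hence, whenever the inverses exist,
$$\boxed{\ \tau(U_n)=W+S\,Q\,(P+V^\top Q)^{-1}A^{-1}.\ }\tag{3.2}$$

The three stages of Chen et al. appear here as three parts of one formula. The inverse $(P+V^\top Q)^{-1}$ is the cost of escaping from a saddle point. The pair $S,A^{-1}$ gives the contraction during the traverse. The term $W$ is the fluctuation around the optimum.

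## 4 Theory

Our first two assumptions are those of Chen et al., with positive definiteness dropped and sub-Gaussian tails weakened to four moments.

**Assumption 4.1.** We have $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\Delta:=\lambda_r-\lambda_{r+1}>0$.

**Assumption 4.2.** The chain is geometrically ergodic, $\mathbb E_\pi\|z\|^4<\infty$, and $h=\lceil\kappa_\rho\log(1/\eta)\rceil$.

Define
$$\Delta_{ij}=\lambda_j-\lambda_i,\qquad G_{ij}^2=\mathbb E_\pi(z^iz^j)^2,\qquad G_m=\max_{j\le r}\sum_{i>r}G_{ij}^2 .$$
For $j\le r<i$, the $G_{ij}$ are the diffusion coefficients of Chen et al. at the optimum.

Call an orthonormal $U$ *admissible* if
$$\mathbb E_\pi\big[(a^\top x)^2(q^\top y)^2\big]>0$$
whenever $(a,0)\neq0$ is orthogonal to the span of $U$ and $(0,q)\ne0$ belongs to that span.

**Assumption 4.3.** The start $U_0$ is deterministic and may depend on $\eta$. Each of its limit points as $\eta\to0$ is admissible.

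This covers the starts treated by Chen et al., and others.

**(a)** Their running time is derived near the saddle point spanned by $e_1,\dots,e_{r-1},e_{r+1}$. There, admissibility says exactly that $\mathbb E_\pi(z^rz^{r+1})^2>0$. They call this number $G_{rr}^2$ and divide by it in their escape time, so their result has the same hypothesis.

**(b)** If the top block of $U$ is invertible, there is no such $a$, and $U$ is admissible. A uniformly random start, independent of the data, is therefore covered by conditioning on it.

**(c)** If $\pi$ gives no mass to hyperplanes, then every $U$ is admissible. Since $U_0$ may vary with $\eta$, our conclusions then hold uniformly over all starts, including all saddle points and the minimum.

Some condition of this kind is necessary. Take $r=1$ and independent samples equal to $(\pm3,0,\pm1)$ or $(0,\pm2,0)$ with probability $1/2$ each, with independent fair signs. Assumptions 4.1 and 4.2 hold and $G_m>0$, but a run started at $e_2$ never moves.

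### 4.1 Contraction and Local Fluctuations by Minors

Let $\Gamma$ be the centered Gaussian $(m-r)\times r$ matrix, possibly degenerate, with
$$\mathbb E\,\Gamma_{ij}\Gamma_{kl}=\frac{\mathbb E_\pi[z^iz^jz^kz^l]}{\Delta_{ij}+\Delta_{kl}} .\tag{4.1}$$

**Lemma 4.4.** *Suppose Assumptions 4.1 and 4.2 hold, $T\to\infty$ and $\eta T^2\to0$. Then*
$$\|S\|\,\|A^{-1}\|=O_P(e^{-\Delta T}),\qquad \eta^{-1/2}W\Rightarrow\Gamma,\qquad\eta^{-1/2}V\Rightarrow\Gamma .$$

The proof is in Appendix B.1. The entries of $A^{-1}$, $W$ and $S$ are minors of $B_n$ of orders $r-1$, $r$ and $r+1$, divided by $\det A$. Minors of each order evolve linearly. The limit of $V$ follows from that of $W$, because $V$ is the matrix $W$ computed from the reversed samples.

### 4.2 Escape from Saddle Points by Time Reversal

**Lemma 4.5.** *In the setting of Lemma 4.4, Assumption 4.3 implies*
$$\|(P+V^\top Q)^{-1}\|=O_P(\eta^{-1/2}).$$

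At the saddle point $U_0=[e_1,\dots,e_{r-1},e_{r+1}]$ this is immediate. The matrix $P+V^\top Q$ is triangular with diagonal $(1,\dots,1,V_{r+1,r})$, and $\eta^{-1/2}V_{r+1,r}$ has a nondegenerate Gaussian limit. Appendix B.2 treats all admissible starts together.

### 4.3 Global Convergence and Sample Complexity

**Theorem 4.6.** *Suppose Assumptions 4.1–4.3 hold, $\eta^{-1}e^{-\Delta T}\to0$ and $\eta T^2\to0$. Then*
$$\eta^{-1/2}\tau(U_n)\Rightarrow\Gamma\qquad\text{and}\qquad\eta^{-1}\mathcal E(U_n)\Rightarrow\|\Gamma\|_{\rm F}^2 .$$

*Proof.* Insert Lemmas 4.4 and 4.5 into (3.2), and use $\|Q\|\le1$. This gives
$$\eta^{-1/2}\tau(U_n)=\eta^{-1/2}W+O_P(\eta^{-1}e^{-\Delta T})\Rightarrow\Gamma .$$
The second claim follows from (3.1). ∎

The main result of Chen et al. is a direct consequence. As in their statement, we take $G_m>0$ so that the step size is defined.

**Corollary 4.7.** *Under Assumptions 4.1–4.3, choose*
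$$\eta=\frac{\Delta\epsilon}{5rG_m},\qquad n=\Big\lceil\frac{\log(1/\eta)+\log\log(1/\eta)}{\eta\Delta}\Big\rceil .$$
*Then $\mathbb P(\mathcal E(U_n)\le\epsilon)\ge3/4$ for all sufficiently small $\epsilon$. The time $T=n\eta$ and the number of samples $N=nh$ satisfy*
$$T\sim\frac1\Delta\log\frac{rG_m}{\epsilon\Delta},\qquad N\sim\frac{5\kappa_\rho\,rG_m}{\epsilon\Delta^2}\log^2\frac{rG_m}{\epsilon\Delta}.$$

*Proof.* The formulas for $T$ and $N$ follow by substitution. We have $\eta^{-1}e^{-\Delta T}\le1/\log(1/\eta)$ and $\eta T^2\to0$, so Theorem 4.6 applies. By (4.1),
$$\mathbb E\|\Gamma\|_{\rm F}^2=\sum_{j\le r<i}\frac{G_{ij}^2}{2\Delta_{ij}}\le\frac{rG_m}{2\Delta}.$$
The portmanteau theorem and Markov's inequality now give
$$\limsup_{\epsilon\to0}\,\mathbb P(\mathcal E(U_n)>\epsilon)\le\mathbb P\Big(\|\Gamma\|_{\rm F}^2\ge\frac{5rG_m}\Delta\Big)\le\frac1{10}<\frac14 .\qquad∎$$

### 4.4 Extension to Diffusion Limits

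We have not used the ODE and SDE limits of Chen et al., but the same moment computation yields them. We state them in coordinates that do not depend on the basis chosen by $\Pi_{\rm Orth}$.

For a set $\mathcal A$ of $r$ indices, let $U_{\mathcal A}$ consist of the corresponding rows of $U$, and put $\tau_{\mathcal A}(U)=U_{\mathcal A^c}U_{\mathcal A}^{-1}$. Its entries are indexed by $i\notin\mathcal A$ and $j\in\mathcal A$. It vanishes at the stationary point spanned by $\{e_j:j\in\mathcal A\}$.

**Proposition 4.8.** *Suppose Assumptions 4.1 and 4.2 hold, and consider $Z(t)=\tau_{\mathcal A}(U_{\lfloor t/\eta\rfloor})$ on a bounded time interval.*

*(i) If $Z(0)\to Z^0$, then $Z_{ij}(t)\to e^{(\lambda_i-\lambda_j)t}Z^0_{ij}$ uniformly, in probability.*

*(ii) If $\eta^{-1/2}Z(0)\to\zeta(0)$, then $\eta^{-1/2}Z_{ij}$ converges weakly to the solution of*
$$d\zeta_{ij}=(\lambda_i-\lambda_j)\zeta_{ij}\,dt+G_{ij}\,d\mathcal B_t,$$
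*where $\mathcal B$ is a standard Brownian motion.*

See Appendix B.3 for the proof. For $\mathcal A=\{1,\dots,r\}$, part (i) shows that the limiting squared norm of row $i$ has logarithmic derivative at most $2(\lambda_i-\lambda_r)$. This is their ODE bound. Part (ii) gives the Ornstein–Uhlenbeck limits at the saddle points and at the optimum, with explicit drifts.

## 5 Discussions

The first order expansion stays accurate for times of order $\log(1/\eta)$ because we expand minors instead of entries. The leading $r$ directions of $B_n$ may grow at different exponential rates, so an error in a fast direction can swamp a slower one. Among minors of order $r$, the denominator $\det A$ has the largest growth rate. After normalizing by that rate, no direction expands.

Two questions remain outside this note.

- Like the result of Chen et al., ours is asymptotic for a fixed chain. A quantitative Lemma 4.5 would give finite sample bounds from a saddle point.
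- Downsampling costs one logarithm in $N$. Identity (3.2) also holds for $h=1$, so a version of Lemma 4.4 for dependent factors could remove it, as Kumar and Sarkar (2023) did for $r=1$.

## A Detailed Proofs in Section 2

### A.1 Proof of Lemma 2.2

For $1\le k\le n$, let $\nu_k$ be the law of a sequence whose first $k$ terms are independent with law $\pi$ and whose remaining $n-k$ terms follow the kernel $p^h$. Thus $\nu_n=\pi^{\otimes n}$.

The laws $\nu_k$ and $\nu_{k+1}$ differ in a single transition, made from a state of law $\pi$. Hence $d_{\rm TV}(\nu_k,\nu_{k+1})\le\beta(h)$. The true law differs from $\nu_1$ only in its initial distribution. The distance in the lemma is therefore at most
$$d_{\rm TV}(\operatorname{Law}(z_h),\pi)+n\beta(h).$$
The first term tends to zero by Definition 2.1 and bounded convergence. The second is $O(n\eta^2)$ by (2.1), since $\rho^h\le\eta^2$. ∎

## B Detailed Proofs in Section 4

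In every statement below, $n\eta^2=\eta T\to0$. By Lemma 2.2, we may assume that the retained samples are independent with law $\pi$.

### B.1 Proof of Lemma 4.4

**The recursion.** Let $\wedge^kB$ be the matrix of $k\times k$ minors of $B$, indexed by $k$-element subsets of $\{1,\dots,m\}$, with $\wedge^0B=1$. The Cauchy–Binet formula says that $\wedge^k(BB')=(\wedge^kB)(\wedge^kB')$.

Expand a minor of $I+\eta X_s$ by multilinearity in its columns. Any term containing two columns of $X_s$ vanishes, since $X_s$ has rank at most one. Therefore
$$\wedge^k(I+\eta X_s)=I+\eta L_k(X_s),$$
where the linear map $L_k$ is the derivative of $\wedge^k$ at the identity. The mean $\mathbb EL_k(X_s)=L_k(\Lambda)$ is diagonal, with entry $\sum_{i\in\mathcal I}\lambda_i$ at the subset $\mathcal I$.

Put $c_k=1+\eta(\lambda_1+\dots+\lambda_k)$. For a unit vector $v_0$, the vectors $v_s=c_k^{-s}(\wedge^kB_s)v_0$ satisfy
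$$v_s=Dv_{s-1}+\eta\,\xi_sv_{s-1},\qquad D=\frac{I+\eta L_k(\Lambda)}{c_k},\qquad\xi_s=\frac{L_k(X_s-\Lambda)}{c_k}.$$
The matrix $D$ is diagonal with entries in $(0,1]$. The $\xi_s$ are independent and centered, with $\mathbb E\|\xi_s\|^2\le C$ for a constant $C$ independent of $\eta$. The cross term in $\mathbb E\|v_s\|^2$ vanishes, so for $s\le n$,
$$\mathbb E\|v_s\|^2\le(1+C\eta^2)^s\le e^{C\eta T}=O(1).\tag{B.1}$$
In particular, every $k\times k$ minor of $B_n$ is $O_P(c_k^n)$.

Now take $k=r$, and let $v_0$ be the basis vector indexed by $\{1,\dots,r\}$. Then $Dv_0=v_0$, so
$$v_s-v_0=\eta\sum_{t\le s}D^{s-t}\xi_tv_{t-1}.$$
The summands are orthogonal in $L^2$. Thus (B.1) gives $\mathbb E\|v_s-v_0\|^2=O(\eta T)$, uniformly in $s\le n$. By the same orthogonality, replacing each $v_{t-1}$ by $v_0$ causes a mean square error of at most $C\eta^2n\cdot O(\eta T)=O(\eta^2T^2)$. Hence
$$v_n=v_0+O_P(\sqrt{\eta T}),\qquad v_n=v_0+\eta\sum_{s\le n}D^{n-s}\xi_sv_0+O_P(\eta T).\tag{B.2}$$
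The first estimate shows that $c_r^{-n}\det A=v_0^\top v_n\to1$ in probability. In particular, $A$ is invertible with probability tending to one.

**Contraction.** Put $\eta'=\eta/c_r$. By the cofactor formula, each entry of $A^{-1}$ is, up to sign, a minor of order $r-1$ divided by $\det A$. By Schur's determinant formula, $S_{il}\det A$ is the minor of $B_n$ on rows $\{1,\dots,r,i\}$ and columns $\{1,\dots,r,l\}$. Consequently
$$\|S\|\,\|A^{-1}\|=O_P\big((c_{r+1}c_{r-1}/c_r^2)^n\big).$$
Here
$$c_{r+1}c_{r-1}/c_r^2=(1+\eta'\lambda_{r+1})(1-\eta'\lambda_r)\le e^{-\eta'\Delta}.$$
Since $n\eta'=T-O(\eta T)$, the first claim follows.

**Fluctuations.** Fix $j\le r<i$. By Cramer's rule, $W_{ij}\det A$ is the determinant of $A$ with its $j$-th row replaced by the first $r$ entries of row $i$ of $B_n$. Up to a fixed sign, this is $c_r^n$ times one coordinate of $v_n$.

On that coordinate, $v_0$ vanishes and $D$ acts as $1-\eta'\Delta_{ij}$. The same determinant formed from $I+\eta X_s$ equals $\eta(X_s)_{ij}$, and $\Lambda_{ij}=0$. So, with the same sign, that coordinate of $\xi_sv_0$ is $(X_s)_{ij}/c_r$. The second estimate in (B.2) now reads
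$$\frac{\det A}{c_r^n}\cdot\frac{W_{ij}}{\sqrt\eta}=\sum_{s\le n}(Y_s)_{ij}+O_P(\sqrt\eta\,T),\qquad (Y_s)_{ij}=\frac{\eta'}{\sqrt\eta}(1-\eta'\Delta_{ij})^{n-s}(X_s)_{ij}.$$
The matrices $Y_s$ are independent and centered. Summing a geometric series and using $T\to\infty$ shows that the covariance of $\sum_sY_s$ tends to (4.1). Moreover, for every $\delta>0$,
$$\sum_s\mathbb E\big[\|Y_s\|_{\rm F}^2;\,\|Y_s\|_{\rm F}>\delta\big]\le\Big(\eta\sum_{t\ge0}(1-\eta'\Delta)^{2t}\Big)\,\mathbb E_\pi\big[\|z\|^4;\,\sqrt\eta\,\|z\|^2>\delta\big]\to0,$$
because the first factor is bounded. These are the hypotheses of the Lindeberg–Feller central limit theorem, which gives $\sum_sY_s\Rightarrow\Gamma$. Since $\sqrt\eta\,T\to0$, we obtain $\eta^{-1/2}W\Rightarrow\Gamma$.

**Time reversal.** The matrix $B_n^\top=(I+\eta X_1)\cdots(I+\eta X_n)$ has the same law as $B_n$. Transposing $B_n$ exchanges $W$ and $V$. Hence $\eta^{-1/2}V\Rightarrow\Gamma$. ∎

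### B.2 Proof of Lemma 4.5

**Rescaling.** Multiplying $U_0$ on the right by an orthogonal matrix changes neither its span nor the norm to be bounded. By the singular value decomposition of $P$, we may therefore take the columns of $U_0$ to be $(\sigma_ju_j,q_j)$, where $u_1,\dots,u_r$ are orthonormal and $\sigma_j\in[0,1]$. The $q_j$ are then mutually orthogonal, with $\|q_j\|^2=1-\sigma_j^2$.

Put $\alpha_j=\sigma_j/(\sigma_j+\sqrt\eta)$. Then
$$P+V^\top Q=H_\eta\operatorname{diag}(\sigma_j+\sqrt\eta),\qquad H_\eta=\big[\alpha_ju_j+(1-\alpha_j)\eta^{-1/2}V^\top q_j\big]_{j\le r}.$$
It suffices to prove $\|H_\eta^{-1}\|=O_P(1)$, and to do so along a subsequence of any given sequence $\eta\to0$. By compactness, assume that all $\sigma_j,\alpha_j,u_j,q_j$ converge, and use the same symbols for their limits. Lemma 4.4 gives
$$H_\eta\Rightarrow H(\Gamma):=\big[\alpha_ju_j+(1-\alpha_j)\Gamma^\top q_j\big]_{j\le r}.$$
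The least singular value is continuous, so it remains to show that $H(\Gamma)$ is almost surely invertible.

**Invertibility.** The Gaussian matrix $\Gamma$ has a density on its support $\mathcal L$, which is a linear space. Since $\det H$ is a polynomial on $\mathcal L$, we need only one point of $\mathcal L$ where it is nonzero.

We first note that $yx^\top\in\mathcal L$ for $\pi$-almost every $z=(x,y)$. Indeed, if $K\perp\mathcal L$, then (4.1) gives
$$0=\mathbb E\langle K,\Gamma\rangle^2=\int_0^\infty\mathbb E_\pi\Big(\sum_{j\le r<i}K_{ij}e^{-\Delta_{ij}t}z^iz^j\Big)^2dt .$$
The integrand is continuous and nonnegative, so it vanishes at $t=0$. Thus $\langle K,yx^\top\rangle=0$ almost surely. Apply this to a basis of $\mathcal L^\perp$.

Choose $\Gamma_0\in\mathcal L$ maximizing the rank of $H_0=H(\Gamma_0)$. Suppose that $H_0$ is singular, and take nonzero $a,b$ with $a^\top H_0=0$ and $H_0b=0$. Let $J=\{j:\alpha_j<1\}$. The columns of $H_0$ outside $J$ are the orthonormal vectors $u_j$. Hence $a\in\operatorname{span}\{u_j:j\in J\}$, and $b_j\ne0$ for some $j\in J$.

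For $j\in J$ the limit $\sigma_j$ is zero, so these $q_j$ are orthonormal. It follows that
$$q=\sum_{j\in J}(1-\alpha_j)b_jq_j\ne0,$$
that $(0,q)$ lies in the limiting span of $U_0$, and that $(a,0)$ is orthogonal to this span. By admissibility, there is $z=(x,y)$ with $a^\top x\neq0$, $q^\top y\ne0$ and $yx^\top\in\mathcal L$. For this $z$,
$$H(\Gamma_0+yx^\top)=H_0+xw^\top,\qquad w_j=(1-\alpha_j)\,y^\top q_j,\qquad w^\top b=q^\top y\ne0 .$$
If $(H_0+xw^\top)v=0$, multiplying by $a^\top$ gives $w^\top v=0$, and then $H_0v=0$. So the kernel of $H_0+xw^\top$ is contained in that of $H_0$ and does not contain $b$. This contradicts the maximality of the rank. ∎

### B.3 Proof of Proposition 4.8

Let $F=I+\eta\Lambda$ and $M_s=F^{-s}B_s$. Then
$$M_s=M_{s-1}+\eta\,\xi_sM_{s-1},\qquad\xi_s=F^{-s}(X_s-\Lambda)F^{s-1}.$$
For bounded $s\eta$, the $\xi_s$ are independent and centered, with uniformly bounded second moments. The computation leading to (B.2) applies to each column of $M_s$, with $D=I$. Both error terms are now martingales. Doob's $L^2$ maximal inequality therefore gives, uniformly in $s$,
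$$M_s=I+O_P(\sqrt\eta),\qquad M_s=I+\eta\sum_{l\le s}\xi_l+O_P(\eta).$$
Since $F$ is diagonal, for $s=\lfloor t/\eta\rfloor$ we have
$$Z_{ij}(t)=(F_{ii}/F_{jj})^s\,\tau_{\mathcal A}(M_sU_0)_{ij},$$
and $(F_{ii}/F_{jj})^s\to e^{(\lambda_i-\lambda_j)t}$ uniformly. In terms of the blocks of $M=M_s$,
$$\tau_{\mathcal A}(MU_0)=\big(M_{\mathcal A^c\mathcal A}+M_{\mathcal A^c\mathcal A^c}Z(0)\big)\big(M_{\mathcal A\mathcal A}+M_{\mathcal A\mathcal A^c}Z(0)\big)^{-1}.$$
As $M_s\to I$ uniformly in probability, this proves (i).

In case (ii), $Z(0)=O(\sqrt\eta)$, and the same formula gives
$$\eta^{-1/2}\tau_{\mathcal A}(M_sU_0)_{ij}=\eta^{-1/2}Z_{ij}(0)+\sqrt\eta\sum_{l\le s}F_{ii}^{-l}F_{jj}^{\,l-1}(X_l)_{ij}+O_P(\sqrt\eta).$$
The summands are independent and centered, and they satisfy Lindeberg's condition as in Appendix B.1. The variance of the sum tends to $G_{ij}^2\int_0^te^{-2(\lambda_i-\lambda_j)u}du$. Under these conditions, the functional central limit theorem (Ethier and Kurtz, 1986, Section 7.1) gives weak convergence of the partial sums to $G_{ij}\int_0^te^{-(\lambda_i-\lambda_j)u}d\mathcal B_u$. Thus $\eta^{-1/2}Z_{ij}$ converges weakly to
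$$e^{(\lambda_i-\lambda_j)t}\Big(\zeta_{ij}(0)+G_{ij}\int_0^te^{-(\lambda_i-\lambda_j)u}\,d\mathcal B_u\Big),$$
which solves the stated equation. ∎
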